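# Model-Free Sensors for Decentralized Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential change detection in a network whose sensors send one bit every $r$ time steps and are told nothing about the distributions of their data. Only the fusion center knows the model. Observations are i.i.d. in time before and after the change, and sensors may keep running sums. For each $r$ we construct one communication scheme that is first-order asymptotically optimal in every model with independent sensors and finite Kullback–Leibler number. If each sensor observes a point of the $d$-dimensional unit cube and the log-likelihood ratio is a sum of local terms of Hölder–Zygmund smoothness $s>d/2$, the same scheme has bounded loss with respect to the centralized CUSUM. This also holds for a class of models on $\mathbb R^d$ that includes Gaussian mean shifts. The threshold is exact: for $s\le d/2$, every model-free scheme with a fixed alphabet and no feedback has unbounded worst-case loss. For $s<d/2$, the minimax loss over a sufficiently large smoothness ball has order $(\log\gamma)^{1-2s/d}$, where $\gamma$ is the mean time to false alarm. Finally, for correlated sensors satisfying a bounded density condition, we find the best first-order delay in the limit of vanishing communication rate. The same scheme attains it whenever it is finite.

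## 1. Introduction

Consider $K$ sensors that watch a system and report to a fusion center over slow links. At an unknown moment the distribution of their observations changes. The fusion center must notice this quickly, while keeping the mean time to a false alarm above a level $\gamma$. With access to all the data it would run the CUSUM test, which is optimal [11, 14]. With slow links, one must design both what the sensors say and how their messages are used.

Mei [13] showed that one-bit messages from independent sensors attain the CUSUM delay up to a factor $1+o(1)$; see also [1]. Fellouris and Moustakides [4] reduced the loss to an additive constant with their D-CUSUM rule, using in discrete time an alphabet that grows with $\gamma$. They also treated correlated Brownian sensors, and left the correlated i.i.d. case open.

In all these rules a sensor begins by computing a log-likelihood ratio. The pre- and post-change distributions must therefore be built into the sensors, and a network programmed for one change carries no guarantee for another. In the correlated Brownian case, even the parameters of the other sensors enter the local computation. Work on decentralized sequential testing relaxes this requirement in part. The sensors of [7] know a parametric family and achieve first-order optimality, and those of [17] know the null distribution. Sending an empirical distribution needs no model, and is classical for finite alphabets and fixed sample sizes [5, 9].

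This paper determines what it costs for the sensors to know nothing. We construct a rule, U-CUSUM, whose sensors depend only on the sample space and the bit rate. For independent sensors it has no first-order loss. Its loss is bounded when the local log-likelihood ratios have smoothness above $d/2$, and we prove that no model-free scheme can guarantee this at or below $d/2$. Below the threshold, a version tuned to $\gamma$ attains the minimax order of the loss. For correlated sensors, under a bounded density condition, we answer the low-rate form of the question in [4]: asymptotic optimality at every positive rate is possible exactly when the log-likelihood ratio is a sum of local terms.

Several ingredients have precedents. Tracking a local sum with bounded error is the principle of [4]. Allocating bits across resolutions is standard in distributed nonparametric estimation [18], and smoothness $1/2$ is the known threshold for asymptotic equivalence in one dimension [2, 15]. Our lower bound uses the classical prior of random signed bumps and a change of measure in the manner of [6]. The constant for correlated sensors is the zero-rate testing exponent of [5, 16]. The new difficulties are to control all resolutions, up to a constant, at a random alarm time, and to prove a converse against arbitrary sensors with memory.

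Section 2 formulates the problem. Section 3 defines U-CUSUM and states the results, and Section 4 concludes. Appendices A–E contain the proofs.

## 2. Sequential Change Detection

Sensor $k$ observes $\xi^k_t$ at times $t=1,2,\dots$. The vectors $\xi_t=(\xi_t^1,\dots,\xi_t^K)$ are independent, with law $F_\infty$ for $t\le\tau$ and law $F_0$ for $t>\tau$. We write $\mathsf P_\tau$ for the resulting measure, and $\mathsf P_\infty$ when there is no change. The pair $(F_\infty,F_0)$ is the *model*. Throughout, the two laws are equivalent, and
$$
\ell:=\log\frac{dF_0}{dF_\infty},\qquad u_t:=\sum_{i\le t}\ell(\xi_i),\qquad I:=\int\ell\,dF_0\in(0,\infty).
$$
The model is *additive* if $\ell(x)=\sum_kf^k(x^k)$. Independent sensors give an additive model, and so do correlated Gaussian sensors whose means change.

Unless stated otherwise, $\xi_t^k\in\mathcal X:=[0,1)^d$. For $s>0$, let $\|f\|_s$ be the least $a$ such that $|f|\le a$ and, on every cube in $\mathcal X$ of side $h$, $f$ is within $ah^s$ of a polynomial of degree at most $\lfloor s\rfloor$. This is a standard norm for the Hölder–Zygmund class $\mathcal C^s$, which is the Hölder class for noninteger $s$. For $s'<s$ we have $\|f\|_{s'}\le C\|f\|_s$.

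The letters $c,C$ denote positive constants that do not depend on $\gamma$. We set
$$L:=\log\gamma .$$

### 2.1. The centralized setup

Randomization is supplied by i.i.d. variables $\omega_t$, independent of the observations. Let $\mathscr F_t$ be generated by the observations and the randomization up to time $t$. Lorden's delay and its optimal value are
$$
\mathcal J[T]:=\sup_{\tau\ge0}\operatorname{ess\,sup}\mathsf E_\tau[(T-\tau)^+\mid\mathscr F_\tau],\qquad 
\mathcal J^*_\gamma:=\inf\{\mathcal J[T]:\mathsf E_\infty[T]\ge\gamma\}.
$$
It is known that $\mathcal J_\gamma^*\sim L/I$ [11]. If $\ell$ has finite variance under both laws, then by [14] and [4, Lemma 1 and its proof],
$$
\mathcal J^*_\gamma=L/I+O(1).\tag{2.1}
$$
The remainder is uniform over models with $|\ell|$ and $1/I$ bounded by a given constant.

### 2.2. The decentralized setup

In a *scheme of period $r$*, each sensor sends one bit at times $r,2r,\dots$, computed from its own past observations and private randomization. There is no feedback. A *fusion rule* is a possibly randomized stopping time of the received messages.

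A scheme is *model-free* if the sensors use the same maps for all models. The fusion rule may depend on the model. Unlike [4], we allow a message to depend on observations made before the previous message.

The *loss* of a rule with $\mathsf E_\infty[T]\ge\gamma$ is $\mathcal J[T]-\mathcal J_\gamma^*$. The rule is *first-order* optimal if its loss is $o(L)$, and *second-order* optimal if its loss is $O(1)$, as $\gamma\to\infty$.

## 3. U-CUSUM

### 3.1. The communication scheme

Each sensor reports coarse summaries of its data often and fine summaries rarely. Let $\mathcal D_j$ be the partition of $\mathcal X$ into $2^{jd}$ dyadic cubes, and let $x_Q$ be the lower corner of a cube $Q$. With $q:=\lfloor d/2\rfloor$, the *features of level $j$* are the local monomials
$$
\varphi(x)=\mathbf 1_Q(x)\,\bigl(2^j(x-x_Q)\bigr)^{\alpha},\qquad Q\in\mathcal D_j,\quad|\alpha|\le q .
$$
They take values in $[0,1]$, and there are $N_0:=\binom{d+q}{q}$ of them per cube.

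Let $J$ be the largest integer with $2^{Jd}\le L$. In the *plain design* put $\kappa_j:=j$. In the *tuned design* put $\kappa_j:=\min\{j,|j-J|\}$. Only the second depends on $\gamma$. For a multiple $W$ of $r$, set
$$
w_j:=W(1+\kappa_j)^3,\qquad n_j:=w_j2^{jd},\qquad\Delta_j:=4^{-d\kappa_j}.
$$
At every multiple $t$ of $n_j$, sensor $k$ computes, for each feature of level $j$,
$$
\hat S^k_t(\varphi):=\Delta_j\Bigl\lfloor\Delta_j^{-1}\sum_{i\le t}\varphi(\xi_i^k)+U\Bigr\rfloor,\tag{3.1}
$$
using a fresh variable $U$, uniform on $[0,1)$, each time. Given the observations, the rounding errors are independent, centered and bounded by $\Delta_j$. They do not accumulate, because cumulative sums are being rounded.

**Lemma 1.** *There is $W=W(d,r)$ such that, in either design, a scheme of period $r$ delivers all level-$j$ values (3.1) computed at time $t$ by time $t+n_j$, for every $j$ and every sequence of observations.*

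*Proof.* See Appendix A. ∎

### 3.2. The fusion rule

The fusion center chooses a *score*
$$
g=\sum_{j\ge0}g_j,\qquad g_j(x)=\sum_k\sum_{\varphi\text{ of level }j}c^k_\varphi\,\varphi(x^k),
$$
such that $dG:=e^g\,dF_\infty$ is a probability measure and the series converges almost everywhere and in $L^1(G)$. Put $\hat S_t(g_j):=\sum_{k,\varphi}c_\varphi^k\hat S^k_t(\varphi)$.

For a candidate change time $\tau<t$, let $\tau_j$ be the first multiple of $n_j$ strictly after $\tau$, and let $t_j:=n_j(\lfloor t/n_j\rfloor-1)$. At time $t$, the sum of $g_j$ over $(\tau_j,t_j]$ is known up to rounding. The fusion center replaces the remaining terms by their means under $G$:
$$
\tilde u_{\tau,t}:=(t-\tau)\int g\,dG+\sum_{j:\,\tau_j<t_j}\Bigl[\hat S_{t_j}(g_j)-\hat S_{\tau_j}(g_j)-(t_j-\tau_j)\int g_j\,dG\Bigr].
$$
U-CUSUM is the stopping time
$$
\tilde{\mathcal S}:=\inf\{t:\max_{0\le\tau<t}\tilde u_{\tau,t}\ge\nu\}.
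$$

**Lemma 2.** *Suppose that $g$ involves finitely many levels, that the coefficients of $g_j$ are bounded by $\beta_j$, that $|g|\le B$, and that $\mu:=\int g\,dF_0$ and $\int g\,dG$ are at least $1/B$. Put*
$$
\Gamma:=1+\Bigl(\sum_j\beta_j\sqrt{n_j}\Bigr)^2+\|F_0-G\|_{\rm TV}\sum_j\beta_jn_j .
$$
*There are $C,C'$, depending only on $K,d,B$, such that for $\gamma\ge1$ the threshold $\nu=L+C\Gamma$ gives*
$$\mathsf E_\infty[\tilde{\mathcal S}]\ge\gamma,\qquad\mathcal J[\tilde{\mathcal S}]\le L/\mu+C'\Gamma .$$

*Proof.* See Appendix B. ∎

### 3.3. Asymptotic optimality

In the next three theorems, the score and threshold are chosen according to the model, and $\mathsf E_\infty[\tilde{\mathcal S}]\ge\gamma$ is part of the claim. Define
$$
I_*:=\sup_f\Bigl\{\int f\,dF_0-\log\int e^f\,dF_\infty\Bigr\},\tag{3.2}
$$
where $f$ ranges over sums $\sum_kf^k(x^k)$ of bounded measurable functions.

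**Theorem 1.** *For any $r$ and any model with $I_*>0$, the plain design achieves $\mathcal J[\tilde{\mathcal S}]\le(1+o(1))L/I_*$. In particular, it is first-order optimal for every model with independent sensors.*

No smoothness is needed here. The theorem therefore applies on any standard Borel sample space, after a fixed Borel injection into $[0,1)$.

Let $\mathcal A(s,a)$ be the class of additive models with $\max_k\|f^k\|_s\le a$ and $I\ge1/a$.

**Theorem 2.** *There are $C,\gamma_0$, depending only on $K,d,r,s,a$, such that for every model in $\mathcal A(s,a)$ and every $\gamma\ge\gamma_0$,*
$$
\mathcal J[\tilde{\mathcal S}]-\mathcal J_\gamma^*\le
\begin{cases}C,&s>d/2,\\ C(\log L)^5,&s=d/2,\\ CL^{1-2s/d},&s<d/2.\end{cases}
$$
*The first two bounds hold for both designs. The third holds for the tuned design, and for the plain design with an extra factor $(\log L)^3$.*

To see where $d/2$ comes from, note that the level-$j$ part of $\ell$ has size $2^{-js}$ and reaches the fusion center about $2^{jd}$ observations late. The missing terms then have variance of about $2^{j(d-2s)}$.

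The second-order property extends to unbounded log-likelihood ratios.

**Theorem 3.** *Let $\xi^k_t\in\mathbb R^d$, and let the sensors apply $x\mapsto\frac12+\frac1\pi\arctan x$ to each coordinate before using the plain design. Suppose that the model is additive and that*

1. *each $f^k$ is $C^{q+1}$, with derivatives of orders $0,\dots,q+1$ of polynomial growth;*
2. *$F_0$ has finite moments of all orders;*
3. *$\int e^{(1+\epsilon)\zeta}dF_0<\infty$ for some $\epsilon>0$, where $\zeta(x):=\sum_k\max\{-f^k(x^k),0\}$.*

*Then U-CUSUM is second-order optimal for every $r$.*

*Proofs of Theorems 1–3.* See Appendix C. ∎

These conditions hold for a change in the mean of jointly Gaussian sensors with any nonsingular covariance. They also hold for changes in the means and covariances of independent nondegenerate Gaussian sensors. In that case condition 3 follows from $\int e^{-\epsilon f^k}dF^k_\infty<\infty$ for small $\epsilon$, where $F_\infty^k$ is the $k$th marginal.

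### 3.4. The smoothness threshold

The converse applies to a larger class of schemes. In an *$R$-bit scheme*, the network sends at each time $t$ an arbitrary $\mathscr F_t$-measurable message $z_t$ from an alphabet of size $2^R$. The sensors may thus pool their data, store all of it and try to learn the model. A scheme of period $r$ is a $K$-bit scheme.

**Theorem 4.** *Fix $K,d,R$ and $0<s\le d/2$. There are $a,c,\gamma_0$ and a probability distribution $\pi$ on models in $\mathcal A(s,a)$, all with independent sensors and uniform $F_\infty$, with the following property. For every $\gamma\ge\gamma_0$ and every model-free $R$-bit scheme, outside a set of models of $\pi$-probability at most $L^{-2}$, every fusion rule with $\mathsf E_\infty[T]\ge\gamma$ satisfies*
$$
\mathcal J[T]-\mathcal J^*_\gamma\ge\begin{cases}c\log L,&s=d/2,\\ cL^{1-2s/d},&s<d/2.\end{cases}\tag{3.3}
$$
*If the scheme does not depend on $\gamma$, then for $\pi$-almost every model, (3.3) holds for all sufficiently large $\gamma$.*

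*Proof.* See Appendix D. ∎

Theorems 2 and 4 together give our main conclusion.

**Corollary.** *Fix $K,d,r$. A model-free scheme of period $r$, independent of $\gamma$, that permits second-order optimal detection in every additive model with components in $\mathcal C^s$ exists if and only if $s>d/2$. For $s<d/2$ and all sufficiently large $a$, the minimax loss over $\mathcal A(s,a)$, among model-free schemes of period $r$ that may depend on $\gamma$, is $\Theta((\log\gamma)^{1-2s/d})$. Both statements remain true if only independent sensors are considered.*

The threshold does not depend on the communication rate. Above it any positive rate suffices, and at or below it no finite rate does.

### 3.5. Correlated sensors

For a nonadditive model, $I_*$ can be smaller than $I$. At low rates this gap cannot be closed by telling the sensors the model.

**Theorem 5.** *Let $K\ge2$, and suppose that $F_\infty$ has a density $e^\phi$ with $|\phi|\le b$ with respect to the product of the marginals of $F_0$.*

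*(i) $I_*=I$ if and only if the model is additive.*

*(ii) Consider rules of period $r$ in which the sensors may know the model and $\gamma$, share randomness, and receive all earlier messages as feedback. If $\mathsf E_\infty[T_\gamma]\ge\gamma$, then, with $C=C(K,b)$,*
$$
\liminf_{\gamma\to\infty}\frac{\mathcal J[T_\gamma]}{L}\ge\frac1{I_*+C/\sqrt r}.
$$

*Proof.* See Appendix E. ∎

Under this density condition, first-order optimality at every period is therefore possible exactly for additive models. For any such model with $I_*>0$, the best delay constant tends to $1/I_*$ as $r\to\infty$, and Theorem 1 attains $1/I_*$ at every period.

## 4. Conclusions

The design of the sensors can be separated from the statistical model. One stream of bits, at any positive rate, gives first-order optimal detection for independent sensors. It gives second-order optimal detection for additive models on the cube with smoothness above $d/2$, and for the unbounded models of Theorem 3. The threshold $d/2$ cannot be lowered.

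Some questions remain. At $s=d/2$ we only place the minimax loss between the orders $\log\log\gamma$ and $(\log\log\gamma)^5$. For nonadditive models at a fixed period, Theorems 1 and 5 bracket the optimal constant without identifying it. Finally, U-CUSUM needs more memory and computation than D-CUSUM, and we make no claim about its performance at moderate $\gamma$.

## Appendix A

*Proof of Lemma 1.* Level $j$ has $m=N_02^{jd}$ features. The integers
$$1+\bigl(\hat S^k_t(\varphi)-\hat S^k_{t-n_j}(\varphi)\bigr)/\Delta_j$$
are nonnegative, and their sum is at most $N_0n_j/\Delta_j+3m=m(w_j/\Delta_j+3)$. The number of such vectors is at most
$$\binom{m(w_j/\Delta_j+4)}{m}\le\bigl(e(w_j/\Delta_j+4)\bigr)^m.$$
They can therefore be encoded in a packet of fixed length $b_j$, where
$$
\frac{b_j}{n_j}\le\frac{C(\log W+1+\kappa_j)}{W(1+\kappa_j)^3},\qquad C=C(d).
$$
The sequence $\kappa_j$ takes each value at most three times. Hence $\sum_jb_j/n_j\le1/r$ for large $W$.

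A packet created at time $t$ may use the slots in $(t,t+n_j]$. In each slot, send a bit of the unfinished packet with the earliest deadline [8], breaking ties by level. This schedule is deterministic, so the fusion center knows it.

Suppose a deadline $t''$ is missed. Let $t'<t''$ be the last slot that was idle or served a later deadline, or $0$ if there is none. The packets created at or after $t'$ and due by $t''$ must then contain more than $(t''-t')/r$ bits. But they contain at most $\sum_jb_j(t''-t')/n_j$ bits, a contradiction. ∎

## Appendix B

Let $g$ be a score with positive mean and finite moments of all orders under both $G$ and $F_0$. Constants in this appendix depend only on $K$, $d$, lower bounds for these means, upper bounds for these moments, and the exponents $p,\lambda$ below.

Fix $\tau$. For $F\in\{G,F_0\}$, let $\mathsf P^F$ denote probability conditional on $\mathscr F_\tau$ when the later observations are i.i.d. with law $F$. All estimates are uniform in $\tau$, in the history, and in $x\in\mathbb R$. Put
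$$
v_t:=\sum_{\tau<i\le t}g(\xi_i),\qquad D_t:=\tilde u_{\tau,t}-v_t,\qquad\mathcal V_x:=\{t>\tau:|v_t-x|\le1+|g(\xi_t)|\}.
$$
A supremum over the empty set is $0$. We first show that it is enough to control $D_t$ on the sets $\mathcal V_x$.

**Lemma 3.** *Suppose that for some $\lambda>1$ and $\Gamma\ge1$,*
$$
\mathsf P^G(\exists t\in\mathcal V_x:D_t\ge y)\le e^{\Gamma-\lambda y}\quad(y\ge0),\qquad
\sum_{y=0}^\infty\sup_x\mathsf P^{F_0}(\exists t\in\mathcal V_x:D_t<-y)\le\Gamma .
$$
*Then any $\nu\ge L+\Gamma+C$ gives $\mathsf E_\infty[\tilde{\mathcal S}]\ge\gamma$ and $\mathcal J[\tilde{\mathcal S}]\le\nu/\mu+C\Gamma$, where $\mu=\int g\,dF_0$.*

*Proof.* Let $T:=\inf\{t>\tau:\tilde u_{\tau,t}\ge\nu\}$. If $T<\infty$ and $v_T\in[\nu-y-1,\nu-y)$, then $T\in\mathcal V_{\nu-y}$ and $D_T\ge y$. Consequently
$$
\mathsf P_\infty(T<\infty\mid\mathscr F_\tau)=\mathsf E^G[e^{-v_T};T<\infty]\le e^{-\nu}\Bigl(1+\sum_{y\ge0}e^{y+1+\Gamma-\lambda y}\Bigr)\le\frac1{2\gamma}.
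$$
A union bound over $\tau$ gives $\mathsf P_\infty(\tilde{\mathcal S}\le t)\le t/(2\gamma)$. Thus $\mathsf E_\infty[\tilde{\mathcal S}]\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

For the delay, let $\rho_y:=\inf\{t>\tau:v_t\ge\nu+y\}$, which belongs to $\mathcal V_{\nu+y}$. We have
$$
\tilde{\mathcal S}\le T\le\rho_0+\sum_{y\ge0}(\rho_{y+1}-\rho_y)\mathbf 1\{T>\rho_y\}.
$$
Wald's identity and Lorden's overshoot bound [10] give $\mathsf E^{F_0}[\rho_0-\tau]\le\nu/\mu+C$ and $\mathsf E^{F_0}[\rho_{y+1}-\rho_y\mid\mathscr F_{\rho_y}]\le C$. Since $T>\rho_y$ implies $D_{\rho_y}<-y$, the claim follows. ∎

The next lemma says that looking at a block of data because it meets $\mathcal V_x$ costs only a constant factor, whatever the block length.

**Lemma 4.** *Let $p>1$ and $n\ge1$. For each multiple $b>\tau$ of $n$, let $\Phi_b\ge0$ be a function of the first $3n$ and last $3n$ observations in $(\tau,b]$. Then*
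$$
\mathsf E^F\sum_b\Phi_b\mathbf 1\{\mathcal V_x\cap(b-n,b]\ne\emptyset\}\le C\sup_b\|\Phi_b\|_p,
$$
*where $C$ does not depend on $n$.*

*Proof.* Let $\Sigma_b$ be $1$ plus twice the sum of $|g|$ over these at most $6n$ observations. Let $v_b'$ be the sum of $g$ over the other observations in $(\tau,b]$. Then $v'_b$ is independent of $(\Phi_b,\Sigma_b)$, and the event in the indicator implies $\Sigma_b\ge|v'_b-x|$. Every moment of $\Sigma_b/n$ is bounded. By the inequalities of Hölder and Markov, the $b$th term has expectation at most
$$C\|\Phi_b\|_p\,\mathsf E^F(1+|v_b'-x|/n)^{-2}.$$

From the seventh value of $b$ on, the variables $v_b'/n$ are distributed as successive positions of a random walk whose steps have mean $\int g\,dF$ and bounded fourth moment. The expected number of its visits to any unit interval is at most
$$\sum_{i\ge0}\mathsf P(\text{the sum of }i\text{ steps is at most }1)\le C .$$
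Summing over unit intervals completes the proof. ∎

Let $M_j(t):=(\tau,t]\setminus(\tau_j,t_j]$ be the set of indices missing at level $j$. Let $e_j(t)$ be the rounding error of $\hat S_{t_j}(g_j)-\hat S_{\tau_j}(g_j)$, with $e_j(t):=0$ if $t_j\le\tau_j$. Then
$$
D_t=-\sum_j\sum_{i\in M_j(t)}\Bigl(g_j(\xi_i)-\int g_j\,dG\Bigr)+\sum_je_j(t).\tag{B.1}
$$
If $b$ is a multiple of $n_j$ and $t\in(b-n_j,b]$, then $t_j\in\{b-2n_j,b-n_j\}$. So $M_j(t)$ is the disjoint union of a subinterval of $(\tau,\tau_j]$ and a subinterval of $(b-2n_j,b]$.

**Lemma 5.** *Let $\sigma:=\sum_j\beta_j\sqrt{n_j}\in(0,\infty)$. Suppose that either*

*(a) $Y_j(t)=\sum_{i\in M_j(t)}(g_j'(\xi_i)-\int g'_j\,dF)$ for all $j$, where $|g_j'|\le\beta_j$; or*

*(b) $Y_j(t)=e_j(t)$ for all $j$, and the coefficients of $g_j$ are bounded by $\beta_j$.*

*Then $Y:=\sup_{t\in\mathcal V_x}\sum_j|Y_j(t)|$ satisfies $\mathsf E^F\exp(Y^2/(C\sigma^2))\le C$.*

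*Proof.* Fix $j$ with $\beta_j>0$. Let $\Phi_b$ be the maximum of $\exp(Y_j(t)^2/(C\beta_j^2n_j))$ over $t\in(b-n_j,b]$, $t>\tau$.

In case (a), Hoeffding's maximal inequality gives $\|\Phi_b\|_2\le2$ for large $C$, and Lemma 4 applies.

In case (b), $e_j(t)$ takes at most two values in the block. Given $\mathscr F_\tau$ and all observations, each value is a sum of at most $2KN_02^{jd}\le Cn_j$ independent centered terms bounded by $\beta_j$. Here we use $\tau_j>\tau$. So the conditional mean of $\Phi_b$ is at most $4$. As $\mathcal V_x$ depends only on the observations, we may apply Lemma 4 with the constant $4$ in place of $\Phi_b$.

In both cases,
$$\mathsf E^F\exp\Bigl(\sup_{t\in\mathcal V_x}Y_j(t)^2/(C\beta_j^2n_j)\Bigr)\le C.$$
Now use the convexity of $y\mapsto e^{y^2}$, with weights $\beta_j\sqrt{n_j}/\sigma$. ∎

*Proof of Lemma 2.* We have $|g_j|\le KN_0\beta_j$. By (B.1) and Lemma 5,
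$$
\mathsf P^G\Bigl(\sup_{\mathcal V_x}|D_t|\ge y\Bigr)\le Ce^{-y^2/(C\sigma^2)}\le Ce^{C\sigma^2-2y}.
$$
Under $F_0$ the same estimate holds after subtracting from $|D_t|$ the centering error, which is at most $\sum_j3n_j|\int g_j\,d(F_0-G)|\le C\Gamma$. So Lemma 3 applies with $\lambda=2$ and with $C\Gamma$ in place of $\Gamma$. ∎

## Appendix C

*Proof of Theorem 1.* Each bounded $f^k$ is a limit of uniformly bounded dyadic step functions, almost everywhere under $F_0^k+F^k_\infty$. The supremum in (3.2) may therefore be restricted to step functions. After normalization, these give bounded scores with finitely many levels and with $\mu>0$ arbitrarily close to $I_*$.

For such a score $G\ne F_\infty$, so $\int g\,dG>0$, and Lemma 2 gives delay at most $L/\mu+O(1)$. Letting the score vary sufficiently slowly with $\gamma$ proves the bound. For independent sensors, the Donsker–Varadhan formula applied to each sensor gives $I_*=I$. ∎

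*Proof of Theorem 2.* If $s\ge q+1$, replace $s$ by a number in $(d/2,q+1)$. There are then functions $\Pi_jf^k$, polynomial of degree at most $q$ on each cube of $\mathcal D_j$, with $|f^k-\Pi_jf^k|\le C2^{-js}$.

Put $\Pi_{-1}:=0$ and $g_j:=\sum_k(\Pi_j-\Pi_{j-1})f^k$ for $j\le J$. Add a constant to $g_0$ so that $g=\sum_{j\le J}g_j$ satisfies $\int e^gdF_\infty=1$. Then $|g-\ell|\le\eta:=C2^{-Js}$. All norms on polynomials of degree at most $q$ are equivalent, so we may take $\beta_j=C2^{-js}$.

Since $dG=e^{g-\ell}dF_0$, we have $\|F_0-G\|_{\rm TV}\le C\eta$. Hoeffding's lemma, applied to $\int e^{g-\ell}dF_0=1$, gives $I-\mu\le\eta^2/2$. For large $\gamma$, Lemma 2 therefore applies with $B$ uniform over the class, and
$$
\frac L\mu\le\frac LI+CL^{1-2s/d},\qquad\Gamma\le C\Bigl(\sum_{j\le J}2^{j(d/2-s)}(1+\kappa_j)^{3/2}\Bigr)^2.
$$
The bound on $\Gamma$ uses $\eta\le C\beta_j$ for $j\le J$.

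In both designs $\kappa_j\le j$. Hence $\Gamma$ is $O(1)$ for $s>d/2$, $O(J^5)$ for $s=d/2$, and $O(J^32^{J(d-2s)})$ for $s<d/2$. In the tuned design $\kappa_j\le J-j$ for $j\le J$, which removes the factor $J^3$. The theorem follows from (2.1). ∎

*Proof of Theorem 3.* The assumptions give $\ell$ finite moments of all orders under both laws. For $F_\infty$ this follows from $\int e^\ell dF_\infty=1$ and $\int e^{-\epsilon\ell}dF_\infty\le\int e^{(1+\epsilon)\zeta}dF_0$. Thus (2.1) holds. We verify the hypotheses of Lemma 3 for $g=\ell$, so that $G=F_0$.

In cube coordinates, the derivatives of $f^k$ up to order $q+1$ are bounded by $C\operatorname{dist}(\cdot,\partial\mathcal X)^{-A}$ for some $A\ge1$. Let $\mathcal X_j$ be the union of the cubes of $\mathcal D_j$ at distance at least $2^{-j/(4A)}$ from the boundary, and let $\mathcal X_{-1}:=\emptyset$. These sets increase to $(0,1)^d$.

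Let $\Pi_jf^k$ be a Taylor polynomial of degree $q$ on each of these cubes, and $0$ elsewhere. Since $q+1\ge(d+1)/2$,
$$|\Pi_jf^k-f^k\mathbf 1_{\mathcal X_j}|\le C2^{-j(d/2+1/4)}.$$
Hence $g_j:=\sum_k(\Pi_j-\Pi_{j-1})f^k$ splits as $g_j'+g_j''$, where
$$
|g_j'|\le C2^{-j(d/2+1/4)},\qquad g_j''(x)=\sum_kf^k(x^k)\mathbf 1\{x^k\in\mathcal X_j\setminus\mathcal X_{j-1}\}.
$$
Let $\iota(x)$ be the least $j$ such that $x^k\in\mathcal X_j$ for all $k$. By condition 2, $F_0(\iota\ge j)$ decays faster than any power of $2^{-j}$. Therefore $\sum_jn_j\|g_j''\|_4<\infty$, and $\sum_jg_j=\ell$ pointwise and in $L^1(F_0)$.

We now bound the parts of (B.1). The coefficients of $g_j$ are $O(2^{j/4})$, so
$$\sum_j|e_j(t)|\le C\sum_j2^{j/4}2^{jd}4^{-jd}\le C.$$
By Lemma 5(a), the contribution of the $g_j'$ has a sub-Gaussian supremum over $\mathcal V_x$. The centering of the $g_j''$ contributes at most $3\sum_jn_j\|g''_j\|_1\le C$. It remains to treat
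$$D_t'':=-\sum_j\sum_{i\in M_j(t)}g_j''(\xi_i).$$

Apply Lemma 4 with $n=n_j$ and $p=2$, taking for $\Phi_b$ the square of the sum of $|g_j''|$ over the observations allowed there. Summing over $j$ gives
$$\Bigl\|\sup_{\mathcal V_x}|D''_t|\Bigr\|_2\le C\sum_jn_j\|g_j''\|_4\le C .$$
Chebyshev's inequality now yields the second hypothesis of Lemma 3.

For the first, call $i\in(\tau,t]$ *pending* if $\min\{i-\tau,t-i\}\le2n_{\iota(\xi_i)}$. Since $n_j$ increases with $j$,
$$D''_t\le Z_t:=\sum_{i\text{ pending}}\zeta(\xi_i).$$
The variable $n_\iota$ has all moments. After decreasing $\epsilon$, independence and Hölder's inequality give
$$
\mathsf E^{F_0}e^{(1+\epsilon)Z_t}\le\exp\Bigl(\int5n_\iota\,e^{(1+\epsilon)\zeta}dF_0\Bigr)\le C.
$$
Let $Z^j_t$ be the part of $Z_t$ coming from indices with $\iota(\xi_i)\le j$. Let $E_t^j$ be the event that some pending index has $\iota(\xi_i)=j$; its probability is at most $5n_jF_0(\iota=j)$. Choose $\lambda,p>1$ with $\lambda p<1+\epsilon$. The index $t$ is always pending. Taking the largest $j$ for which $E^j_t$ occurs shows that
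$$e^{\lambda Z_t}\le\sum_je^{\lambda Z_t^j}\mathbf 1_{E^j_t}.$$

For fixed $j$, let $\Phi_b$ be the sum of $e^{\lambda Z^j_t}\mathbf 1_{E_t^j}$ over $t\in(b-n_j,b]$, $t>\tau$. It has the form required in Lemma 4, and Hölder's inequality gives
$$\|\Phi_b\|_p\le Cn_j\bigl(n_jF_0(\iota=j)\bigr)^c.$$
This is summable in $j$, so $\mathsf E^{F_0}\sup_{\mathcal V_x}e^{\lambda Z_t}\le C$. Together with the sub-Gaussian bound, this gives the first hypothesis of Lemma 3 with any exponent in $(1,\lambda)$ and a constant $\Gamma$. ∎

## Appendix D

We prove Theorem 4. The idea is that the last $n$ observations are described by only $Rn$ bits, too few to locate them among many more than $n$ cubes. We show that this forces the likelihood ratio of the messages to fall short of that of the data. All estimates hold for $L$ large, uniformly over the scheme.

**Step 1: the prior.** Choose $\psi\in C^\infty(\mathbb R^d)$ with $|\psi|\le1$ and $\int\psi=0$, vanishing outside $(0,1)^d$, and nonzero at the center and almost everywhere inside. Put $\psi_Q(x):=\psi(2^j(x-x_Q))$ for $Q\in\mathcal D_j$.

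Let $\epsilon_j:=A2^{-js}$, with $A$ chosen in Step 3, and take $j_0$ such that $\sum_{j\ge j_0}\epsilon_j\le1/2$. For independent uniform signs $\theta_Q$, set
$$
f_\theta:=\sum_{j\ge j_0}\epsilon_j\sum_{Q\in\mathcal D_j}\theta_Q\psi_Q,\qquad c(\theta):=\log\int e^{f_\theta},\qquad\ell(x):=f_\theta(x^1)-c(\theta).
$$
With $F_\infty$ uniform, this defines $\pi$. Note that $|\ell|\le1$.

On a cube of side $h$, the levels with $2^{-j}\le h$ contribute $O(h^s)$. Each other level differs from its Taylor polynomial of degree $\lfloor s\rfloor$ by $O(2^{-js}(2^jh)^{\lfloor s\rfloor+1})$, and these errors also sum to $O(h^s)$. So $\|f_\theta\|_s\le C$, even for $\theta_Q\in[-1,1]$.

For any signs, $f_\theta$ vanishes at the origin but not at the centers of the cubes of $\mathcal D_{j_0}$. Hence $I>0$. By continuity on the compact space of signs, $I$ is bounded below. The models therefore lie in some $\mathcal A(s,a)$.

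Put $N:=\lceil4aL\rceil$, $s_0:=\min\{s,1\}/2$ and $\eta:=s_0/(4d)$. Call level $j$, its cubes and their signs *active* if $L^{1-\eta}\le2^{jd}\le L/2$. Let
$$\mathcal E:=\sum_{j\text{ active}}2^{jd}\epsilon_j^2 .$$
For $s<d/2$ we have $\mathcal E\asymp L^{1-2s/d}$. For $s=d/2$ we have $\mathcal E\asymp\log L$ and $\mathcal E\ge A^2(\eta/d)\log L$. In both cases
$$
\mathcal E=o(L^{1-\eta}),\qquad\max_{j\text{ active}}N2^{-jd-js_0}\to0.\tag{D.1}
$$

**Step 2: comparing the two likelihood ratios.** Fix $\tau$. For $t>\tau$, let $\mathscr H_t$ be generated by $\mathscr F_\tau$ and all messages and randomization up to $t$. The density of $\mathsf P^\theta_\tau$ with respect to $\mathsf P_\infty$ on $\mathscr H_t$ is
$$\Lambda_t^\theta:=\mathsf E_\infty[e^{u_t-u_\tau}\mid\mathscr H_t].$$
Put $X_t:=\log\Lambda^\theta_t-(u_t-u_\tau)$.

In this step and the next, fix $t$ with $L/2\le t-\tau\le N$ and condition on the inactive signs. A bar denotes the average over the active signs. We write $\bar{\mathsf P}$ for the joint law of these signs and of data drawn from $\mathsf P_\tau^\theta$.

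Let $\delta(\theta):=(t-\tau)(c(\theta)-\bar c)$. The density $e^{f_\theta-c(\theta)}$ oscillates by $O(2^{-js_0})$ on $Q\in\mathcal D_j$, and $\int\psi_Q=0$. Therefore
$$
\Bigl|\frac{\partial c}{\partial\theta_Q}\Bigr|=\epsilon_j\Bigl|\int\psi_Q\,e^{f_\theta-c(\theta)}\Bigr|\le C\epsilon_j2^{-jd-js_0}.
$$
By (D.1), the squares of the coordinatewise oscillations of $\delta$ sum to $o(\mathcal E)$. The bounded differences inequality gives
$$
\overline{e^{z\delta}}\le e^{o(\mathcal E)},\qquad|z|\le2.\tag{D.2}
$$

For active $Q\in\mathcal D_j$, let $V_Q:=\epsilon_j\sum_{\tau<i\le t}\psi_Q(\xi^1_i)$. As a function of the active signs, $Z^\theta:=e^{u_t-u_\tau+\delta(\theta)}$ is proportional to $\exp(\sum_Q\theta_QV_Q)$.

Let $\pi_1$ and $\pi_2$ be the distributions on the active signs proportional to $Z^\theta$ and $\Lambda_t^\theta$. Under $\pi_1$ the signs are independent with means $\tanh V_Q$. Order the active cubes, and let $b_Q$ be the conditional mean of $\theta_Q$ under $\pi_2$ given the earlier signs. Set
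$$H:=\sum_{Q\text{ active}}(\tanh V_Q-b_Q)^2 .$$

Two laws on $\{-1,1\}$ with means $m,b$ have Hellinger affinity at most $(1-(m-b)^2/4)^{1/2}\le e^{-(m-b)^2/8}$. Summing out the signs in reverse order gives
$$\sum_\theta\sqrt{\pi_1(\theta)\pi_2(\theta)}\,e^{H/8}\le1.$$
The measure $\mathsf P_\infty$ does not depend on $\theta$. Also $\mathsf E_\infty\bar\Lambda_t=1$ and $\mathsf E_\infty\bar Z=\overline{e^\delta}$. By Cauchy–Schwarz and (D.2),
$$
\bar{\mathsf E}\,e^{(X_t+\delta)/2+H/8}=\mathsf E_\infty\overline{\sqrt{\Lambda_tZ}\,e^{H/8}}\le\mathsf E_\infty\sqrt{\bar\Lambda_t\bar Z}\le e^{o(\mathcal E)}.\tag{D.3}
$$

**Step 3: $H$ is large.** Define $\alpha$ by $5e\alpha=2^{-4(R+2)}$. Choose $\beta>0$ such that $\{x\in\mathcal X:|\psi(x)|<2\beta\cosh^2(2)\}$ has measure at most $\alpha$. Neither constant depends on $A$.

Fix an active level $j$ and let $n:=\lfloor\alpha2^{jd}\rfloor\le t-\tau$. Condition on $\theta$, on $\mathscr F_{t-n}$ and on all randomization. The last $n$ observations of sensor 1 remain i.i.d., with density at most $e$. The vector $(b_Q)_{Q\in\mathcal D_j}$ is now a function of the last $n$ messages, so it has at most $2^{Rn}$ possible values. Fix one of these values.

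Let $V_Q^0$ be the part of $V_Q$ accumulated by time $t-n$, and put
$$
Y_Q:=\frac{\tanh V_Q-\tanh V_Q^0}{\epsilon_j},\qquad y_Q:=\frac{b_Q-\tanh V^0_Q}{\epsilon_j}.
$$
We claim that the event
$$
\sum_{Q\in\mathcal D_j}(Y_Q-y_Q)^2\le\beta^2n/2\tag{D.4}
$$
has conditional probability at most $2^{-(R+1)n}$.

At most $n$ of the $Y_Q$ are nonzero. So (D.4) is impossible unless at most $2n$ cubes have $|y_Q|\ge\beta$, which we now assume. Since $\sum_Q|V_Q^0|\le\epsilon_jN\le n$ by (D.1), at most $n$ cubes have $|V_Q^0|>1$.

Reveal the last $n$ observations one at a time. Call an observation $x$, lying in the cube $Q$, *exceptional* if at least one of the following holds:

- $|y_Q|\ge\beta$ or $|V^0_Q|>1$;
- $Q$ contains an earlier one of these $n$ observations;
- $|\psi_Q(x)|<2\beta\cosh^2(2)$.

Each observation is exceptional with conditional probability at most $e(4n2^{-jd}+\alpha)\le5e\alpha$. The probability that at least $n/4$ are exceptional is thus at most $2^n(5e\alpha)^{n/4}=2^{-(R+1)n}$.

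Otherwise, more than $n/2$ cubes contain exactly one of the $n$ observations, and that observation is not exceptional. For each such cube, $|y_Q|<\beta$, while the mean value theorem on $[-2,2]$ gives $|Y_Q|\ge2\beta$. Then (D.4) fails, which proves the claim.

Now take a union bound over the $2^{Rn}$ vectors and over the active levels. With $B:=\alpha\beta^2\mathcal E/96$, (D.1) gives
$$
\bar{\mathsf P}(H<24B)\le e^{-cL^{1-\eta}}\le e^{-2B}.
$$
Choose $A$ so that $B\ge20\log L$ for all large $L$. Any $A$ works if $s<d/2$, and a large one works if $s=d/2$. Note that $B=o(L)$.

By (D.2), $\bar{\mathsf P}(\delta<-B)\le e^{-2B+o(B)}$. By (D.3), the event $\{X_t>-B,\ \delta\ge-B,\ H\ge24B\}$ obeys the same bound. Hence
$$
\bar{\mathsf P}(X_t>-B)\le e^{-B}.\tag{D.5}
$$

**Step 4: the delay.** Let $\mathcal B_\tau$ be the event that $X_t>-B$ for some $t$ with $L/2\le t-\tau\le N$. By (D.5), the $\pi$-average of $\mathsf P^\theta_\tau(\mathcal B_\tau)$ is at most $Ne^{-B}$.

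Put $i_0:=\lceil L^3\gamma e^{B/2}\rceil$. By Markov's inequality, outside a set of $\pi$-probability at most $CL^7e^{-B/2}\le L^{-2}$,
$$
\sum_{0\le i<i_0}\mathsf P^\theta_{iN}(\mathcal B_{iN})\le\gamma L^{-3}.\tag{D.6}
$$
Fix a model satisfying (D.6). Suppose that a fusion rule has $\mathsf E_\infty[T]\ge\gamma$ and $I\mathcal J[T]\le L+B/2$. We derive a contradiction.

Work under $\mathsf P^\theta_\tau(\cdot\mid\mathscr F_\tau)$ on $\{T>\tau\}$, and let $U:=u_T-u_\tau$. By Wald's identity its mean is at most $L+B/2$. Its negative part has mean at most $1$, because $e^{-U}$ does. Markov's inequality for $U^+$ shows that $U\le L+B/2+2$ with probability at least $1/(2L)$. By Hoeffding's inequality, the probability that $u_t-u_\tau\le2L$ for some $t>\tau+N$ is at most $e^{-cL}$. So the event
$$E_\tau:=\{\tau<T\le\tau+N,\ U\le L+B/2+2\}$$
has conditional probability at least $1/(3L)$.

A change of measure now gives, on $\{T>\tau\}$,
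$$\mathsf P_\infty(T\le\tau+N\mid\mathscr F_\tau)\ge e^{-L-B/2-2}/(3L).$$
Thus $T/N$ has a geometric tail, and $\sum_{i\ge i_0}\mathsf P_\infty(T>iN)\le1$. It follows that
$$
\sum_{i<i_0}\mathsf P^\theta_{iN}(E_{iN})\ge\frac1{3L}\sum_{i<i_0}\mathsf P_\infty(T>iN)\ge\frac1{3L}\Bigl(\frac\gamma N-1\Bigr).\tag{D.7}
$$

On $E_\tau\setminus\mathcal B_\tau$ we have $\Lambda^\theta_T\le e^{L-B/2+2}$. If $T-\tau\ge L/2$, this follows from the definition of $\mathcal B_\tau$. Otherwise it follows from $\Lambda^\theta_t\le e^{t-\tau}$. Since $\{T=t\}\in\mathscr H_t$, changing measure on $\mathscr H_t$ gives
$$
\mathsf P^\theta_\tau(E_\tau)\le e^{L-B/2+2}\,\mathsf P_\infty(\tau<T\le\tau+N)+\mathsf P^\theta_\tau(\mathcal B_\tau).
$$
Sum over $\tau=iN$, $i<i_0$, and use (D.6). The left side of (D.7) is then at most $e^2\gamma L^{-10}+\gamma L^{-3}$, while its right side is at least $c\gamma L^{-2}$. This is the contradiction.

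Hence $I\mathcal J[T]>L+B/2$. CUSUM with threshold $L$ shows that $I\mathcal J^*_\gamma\le L+1$, and $I\le1$. The loss is therefore at least $B/2-1$, which proves (3.3).

For a scheme independent of $\gamma$, apply the Borel–Cantelli lemma along integer values of $L$. A rule admissible for $\gamma$ is also admissible for $e^{\lfloor L\rfloor}$, so the bound extends to all large $\gamma$ after decreasing $c$. ∎

## Appendix E

*Proof of Theorem 5.* Write $D$ for the Kullback–Leibler divergence and $\lambda:=\bigotimes_kF_0^k$. By [3, Theorem 4.3], a kernel on a product of probability spaces that is bounded above and away from zero can be multiplied by $\exp(\sum_kg^k(x^k))$, with bounded $g^k$, so that all its marginal densities equal one. Applied to $e^\phi$, this gives a bounded additive $g$ such that $dG_*:=e^gdF_\infty$ has the marginals of $F_0$.

(i) Sums of bounded local functions have the same mean under $G_*$ and $F_0$. By the Donsker–Varadhan inequality, $g$ attains the supremum in (3.2). So
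$$I_*=D(G_*\|F_\infty),\qquad I-I_*=\int(\ell-g)\,dF_0=D(F_0\|G_*).$$
If $I_*=I$, then $\ell=g$ is additive. Conversely, suppose $\ell=\sum_kf^k$. The marginal densities of $e^{\ell+\phi}$ with respect to $\lambda$ equal one and $|\phi|\le b$, so each $f^k$ is essentially bounded. Then $\ell$ is admissible in (3.2), and $I_*=I$.

(ii) Let $A=A_1\times\dots\times A_K$, where $A_k$ is a set of length-$N$ sequences of sensor $k$. We first show that
$$
F_0^{\otimes N}(A)\ge e^{-\delta N}\quad\Longrightarrow\quad F_\infty^{\otimes N}(A)\ge e^{-N(I_*+K\delta+2bK\sqrt\delta)}.\tag{E.1}
$$
Let $\mu_k$ be $(F_0^k)^{\otimes N}$ conditioned on $A_k$. Its density is at most $e^{\delta N}$. Marton's inequality [12] states that an $N$-fold product measure $P$ can be coupled with any $\mu$ at expected Hamming distance at most $\sqrt{ND(\mu\|P)/2}$. For $\mu_k$ this distance is at most $N\sqrt\delta$.

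Draw a sample from $G_*^{\otimes N}$ and pass the sequence of each sensor through its coupling, independently across sensors. Let $M$ be the law of the result, so that $M(A)=1$. Data processing gives $D(M\|\bigotimes_k\mu_k)\le ND(G_*\|\lambda)$, and hence
$$D(M\|\lambda^{\otimes N})\le ND(G_*\|\lambda)+K\delta N.$$
The couplings change the expected sum of $\phi$ by at most $2bKN\sqrt\delta$. Therefore
$$D(M\|F_\infty^{\otimes N})\le N(I_*+K\delta+2bK\sqrt\delta).$$
Since $M(A)=1$, the left side is at least $-\log F_\infty^{\otimes N}(A)$. This proves (E.1).

Now let $T=T_\gamma$ and $N:=\lceil\mathcal J[T]\rceil$, which we may assume finite. On $\{T>\tau\}$, Markov's inequality gives
$$\mathsf P_\tau(T\le\tau+N\mid\mathscr F_\tau)\ge1/(N+1).$$
With probability at least $1/(2N+2)$ over the future randomization, this probability remains at least $1/(2N+2)$ when that randomization is also fixed.

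With the history and randomization fixed, there are at most $2^{K(N/r+1)}$ message sequences on $(\tau,\tau+N]$. Each corresponds to a product set of observations, even with feedback. One that causes an alarm must satisfy the premise of (E.1) with
$$\delta N=K(N/r+1)\log2+\log(2N+2).$$
Thus, on $\{T>\tau\}$,
$$
\mathsf P_\infty(T\le\tau+N\mid\mathscr F_\tau)\ge\frac{e^{-N(I_*+K\delta+2bK\sqrt\delta)}}{2N+2}.
$$
This holds for every $\tau$, so
$$\gamma\le N(2N+2)\,e^{N(I_*+K\delta+2bK\sqrt\delta)}.$$
As $\gamma\to\infty$, it follows that $N\to\infty$ and $\delta\to K(\log2)/r$. Taking logarithms proves (ii). ∎
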